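# THE PRICE OF AN INEXACT PREDICTOR IN SEQUENTIAL MONTE CARLO MINIMIZATION WITH NON-ADAPTIVE PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo minimization (SMCM) can follow the minimizer of a time-varying cost over a finite horizon using any predictor with finite error $A$, if the propagation radius is tuned to that predictor. We determine how much of this guarantee survives on an infinite horizon, with $M\ge2$ particles and symmetric additive perturbations whose laws are chosen in advance. Our lower bounds hold for every selection rule, and they are attained for costs that increase with the distance to the minimizer.

For non-expansive predictors with $A$ known up to a factor $\Gamma$, the best worst-case ratio of the root mean square error to $A$ has order $\Gamma$ for $M=2$, $\Gamma/\log\Gamma$ for $M=3$, and $\Gamma^{2/(M-1)}$ for $M\ge4$. For time-invariant, radially non-increasing perturbation densities, the corresponding ratio for error quantiles has order $(\log\Gamma)^{(M+1)/(M-1)}$. For the same densities, suppose that the predictor may stretch a distance $u$ to $u+\triangle(u)$, where $\triangle$ is concave and satisfies a regularity condition. Then the error can be kept bounded in probability if and only if $\int^\infty\triangle(u)^{M-1}(\log u)^Mu^{-M}du<\infty$.

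## 1. INTRODUCTION

Suppose that the state of a dynamical system is estimated from observations $\mathbf y_1,\mathbf y_2,\dots$ by following the minimizers
$$\mathbf x_{t,o}=\arg\min_{\mathbf x\in\mathbb R^{n_x}}c_t(\mathbf x),\qquad c_t(\mathbf x)\triangleq c(\mathbf x,\mathbf y_t),$$
of a marginal cost. SMCM methods [9, 11] do this by repeatedly selecting particles, passing them through a predictor $a_t$ and perturbing them at random.

Míguez [9] proved that, over a finite horizon and with enough particles, some particle approaches $\mathbf x_{t,o}$. He concluded that any predictor with a finite error $A$ is usable. The propagation radius in that proof [9, eq. (44)], however, depends on $A$ and on how much $a_t$ stretches the current distance to the minimizer. Neither is normally known. The experiment in [9] uses a fixed Gaussian perturbation instead.

Later work gave further asymptotic results [10] and particle counts for approximating an optimal finite path [12]. In evolutionary computation, large populations are known to follow a moving optimum for a long time when the mutation operator suits its motion [1]. Particle populations are also known to escape under unstable dynamics (see [8, Section 7.2] and its references).

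The closest results concern search at an unknown scale. Dietzfelbinger et al. [2] showed that the best fixed step distribution needs $\Theta(\log^2n)$ steps to reach a stationary target in $\{0,\dots,n\}$. Related bounds for unknown problem parameters appear in [4, 5, 6]. Those algorithms can always keep their current point. An SMCM algorithm cannot: when all $M$ perturbations are long, the whole cloud is displaced. Long mutations are known to harm such non-elitist methods [3], but we know of no earlier sharp account of the resulting trade-off in tracking.

We give such an account for every fixed $M\ge2$. Theorems 1 and 2 find the price of not knowing $A$, up to constant factors. Theorem 3 finds the exact number of particles that an expanding predictor requires. Theorem 1 allows any schedule of symmetric perturbations, while Theorems 2 and 3 concern time-invariant, radially non-increasing densities. The matching algorithms need Assumption 3 below.

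We borrow from [2] the use of equal mass on dyadic scales, the smoothed weights (3) and the summation of their reciprocals. The upper bounds use standard Lyapunov and monotone coupling techniques. The main new ingredient is a balance, at each scale, between displacements of the whole cloud and recoveries by single particles.

Section 2 describes the algorithms and Section 3 states the results. Section 4 gives examples, Section 5 concludes, and the appendices contain the proofs.

## 2. SMCM WITH NON-ADAPTIVE PROPAGATION

Fix a norm $\|\cdot\|$ on $\mathbb R^{n_x}$ and an integer $M\ge2$. We study the following procedure.

1. **Initialization.** Set $\mathbf x_0^{(k)}=\mathbf x_{0,o}$ for $k=1,\dots,M$.
2. **Recursive step.**
   - (a) **Selection.** Choose indices $i^{(1)},\dots,i^{(M)}$ by any rule, possibly randomized, based on the past.
   - (b) **Propagation.** Set $\mathbf x_{t+1}^{(k)}=a_t(\mathbf x_t^{(i^{(k)})})+\boldsymbol\xi_{t+1}^{(k)}$. The perturbations are i.i.d. with law $\nu_{t+1}$, independent of the past and of the indices.

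A *design* consists of a selection rule and the laws $\nu_t$.

- It is *open-loop* if the $\nu_t$ are fixed in advance and invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$.
- It is *static* if every $\nu_t$ is the law of $S\mathbf Z$, where $\mathbf Z$ is uniform on the unit ball and $S>0$ is an independent radius with a fixed law. We then write $Q(u)\triangleq\mathrm{Prob}\{S>u\}$.

Static designs cover all densities that are non-increasing in $\|\boldsymbol\xi\|$. For the Euclidean norm, these include the isotropic Gaussian and Student densities.

In all lower bounds, the selection rule may even know the whole sequence of minimizers. Every cumulative cost, forgetting factor and resampling scheme is therefore covered. As in [9, Proposition 2], the error is
$$R_t\triangleq\min_k\|\mathbf x_t^{(k)}-\mathbf x_{t,o}\|.$$
Our upper bounds hold for the particle that the algorithm actually selects.

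## 3. LIMITS OF TIME-UNIFORM TRACKING

### 3.1 Preliminary definitions and results

A *scenario* is a deterministic sequence $(c_t,\mathbf x_{t,o},a_t)_{t\ge0}$. Let $A\ge0$, and let $\triangle$ be concave and non-decreasing with $\triangle(0)=0$. We write $\mathscr S(A,\triangle)$ for the scenarios satisfying the following three assumptions. The first two are quantitative versions of those in [9].

**Assumption 1** *For all $t$, $\|a_t(\mathbf x_{t,o})-\mathbf x_{t+1,o}\|\le A$.*

**Assumption 2** *For all $t$, if $\|\mathbf x-\mathbf x'\|=u$ then $\|a_t(\mathbf x)-a_t(\mathbf x')\|\le u+\triangle(u)$.*

**Assumption 3** *All costs belong to one of the following classes, which is fixed throughout.*

- *Radial: $c_t$ is a strictly increasing function of $\|\mathbf x-\mathbf x_{t,o}\|$.*
- *Pinched: $\|\mathbf x-\mathbf x_{t,o}\|\le c_t(\mathbf x)\le\kappa\|\mathbf x-\mathbf x_{t,o}\|$, for a known $\kappa\ge1$.*

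Pinched costs may have many local minima and may change shape at every step.

For a given design, let $\mathcal E(A)$ be the supremum of $(\mathsf ER_t^2)^{1/2}$ over $t$ and $\mathscr S(A,0)$. For $0<\delta<1$, let $\mathcal E_\delta(A,\triangle)$ be the least $u\le\infty$ such that $\mathrm{Prob}\{R_t>u\}\le\delta$ for all $t$ and all scenarios in $\mathscr S(A,\triangle)$.

The letters $c,C$ without a time index denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $M,n_x,\kappa,\delta$. The symbol $\asymp$ denotes equality up to such constants.

The lower bounds use two scenarios, both with $c_t(\mathbf x)=\|\mathbf x-\mathbf x_{t,o}\|$:
$$\mathbf x_{t,o}=tA\mathbf e,\qquad a_t(\mathbf x)=\mathbf x,\qquad\|\mathbf e\|=1,\tag{1}$$
$$\mathbf x_{t,o}=\mathbf 0,\qquad a_t(\mathbf x)=\mathbf x+\psi(\|\mathbf x\|)\,\mathbf x/\|\mathbf x\|,\qquad a_t(\mathbf 0)=\mathbf 0.\tag{2}$$
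Here $\psi$ is concave and non-decreasing, $\psi(0)=0$ and $\psi(1)\le1$.

The first tool says that following a moving target requires perturbations on the scale of the error.

**Proposition 1** *Suppose that an open-loop design satisfies $\mathrm{Prob}\{R_t\le u\}\ge\pi_*>0$ for all $t$ in scenario (1), where $u\ge A>0$. Then, with $C=C(M,\pi_*)$,*
$$A\le C\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sup_{\mathbf z}\mathsf E\big[\min(\|\boldsymbol\xi_t\|,u);\ \|\mathbf z+\boldsymbol\xi_t\|\le Cu\big].$$

The second says that staying near a resting target requires long perturbations to be rare. For a static design, put $\chi(s)\triangleq\min(s,1/s)$ and
$$w_j\triangleq192M\,\mathsf E\big[\chi(S/2^j)^{1/2}\big],\qquad W_k\triangleq\sum_{j\ge2^k}w_j.\tag{3}$$

**Proposition 2** *Suppose that a static design satisfies $\limsup_T\frac1T\sum_{t<T}\mathrm{Prob}\{R_t\le1\}\ge\pi_*>0$ in scenario (2). Then $\sum_{k\ge0}4^kW_k^{M-1}\le C(M,\pi_*)$.*

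For the upper bounds we use static designs in which one particle is the parent of all the new ones.

- For radial costs, select the cheapest particle. Put $\zeta(u)\triangleq S\,1\{S\le u/2\}$.
- For pinched costs, let $k_0$ be the particle drawn with the smallest radius. Select the cheapest particle if its cost is at most $c_t(\mathbf x_t^{(k_0)})/\kappa$, and select $k_0$ otherwise. Put $\zeta(u)\triangleq u\,1\{4u\le S\le8u\}$.

Let $D_t\ge R_t$ be the distance from the selected particle to $\mathbf x_{t,o}$.

**Proposition 3** *There is a constant $\eta_0\in(0,1)$ with the following property. Let $u_0>0$ and $0<\eta\le\eta_0$. Let $\mu,f$ be positive and non-decreasing on $[u_0,\infty)$, with $f(2u)\le4f(u)$. Suppose that, for all $u\ge u_0$,*
$$\mu(u)\le\mathsf E\zeta(u),\qquad A+\triangle(u)+\int_0^uQ(s)^Mds\le\eta\mu(u).\tag{4}$$
*Then, in every scenario of $\mathscr S(A,\triangle)$,*
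$$\sup_t\mathsf E[f(D_t);D_t\ge2u_0]\le C\eta f(u_0)+C\mathcal I,\qquad\mathcal I\triangleq\int_{u_0}^\infty\frac{f(u)Q(u/3)^M}{\mu(u)}du.\tag{5}$$

The proofs are in Appendices A, B and C.

### 3.2 An unknown prediction error

For radial costs and a known $A$, two particles attain $\mathcal E(A)\le CA$ (Appendix D, Part 3). The price of knowing only that $1\le A\le\Gamma$ is thus measured by
$$\tau(\Gamma)\triangleq\inf_{\text{open-loop}}\ \sup_{1\le A\le\Gamma}\frac{\mathcal E(A)}A,\qquad\tau_\delta(\Gamma)\triangleq\inf_{\text{static}}\ \sup_{1\le A\le\Gamma}\frac{\mathcal E_\delta(A,0)}A.$$
By rescaling, $[1,\Gamma]$ may be replaced by any interval whose endpoints have ratio $\Gamma$.

**Theorem 1** *For radial costs, as $\Gamma\to\infty$,*
$$\tau(\Gamma)\asymp\begin{cases}\Gamma,&M=2,\\ \Gamma/\log\Gamma,&M=3,\\ \Gamma^{2/(M-1)},&M\ge4,\end{cases}$$
*and static designs attain these orders. An open-loop design with $\mathcal E(A)<\infty$ for every finite $A$ exists if and only if $M\ge3$. The estimate for $M\ge4$ also holds for pinched costs.*

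**Theorem 2** *For either cost class and each $\delta\in(0,1)$, as $\Gamma\to\infty$,*
$$\tau_\delta(\Gamma)\asymp(\log\Gamma)^{(M+1)/(M-1)}.$$

See Appendices D and E. Informally, a long perturbation of probability $p$ helps at a rate of order $p$ and displaces the whole cloud at a rate of order $p^M$. The ratio of these rates explains the exponent $M-1$.

### 3.3 An expanding predictor

**Theorem 3** *Consider either cost class. Suppose that, for some positive integer $K$, the function $\triangle(u)(\log u)^K/u$ is positive and non-decreasing for large $u$. If*
$$\int_e^\infty\triangle(u)^{M-1}\Big(\frac{\log u}u\Big)^Mdu<\infty,\tag{6}$$
*then a single static design has $\mathcal E_\delta(A,\triangle)<\infty$ for all $A$ and $\delta$. If (6) fails, there is a scenario in $\mathscr S(0,\triangle)$ in which every static design satisfies*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathrm{Prob}\{R_t\le u\}=0\quad\text{for every }u<\infty.\tag{7}$$

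The proof is in Appendix F. In the scenario that yields (7), the cost is convex, the minimizer is at rest, the predictor is exact at the minimizer and the initialization is perfect.

## 4. EXAMPLES

Let $c_t(\mathbf x)=\|\mathbf y_t-\mathbf H\mathbf x\|_2^2$, where $\mathbf H$ has full column rank. Whatever the observations, this cost is radial for the norm $\|\mathbf H\mathbf x\|_2$, so all three theorems apply.

If $\triangle(u)=u/(\log u)^\alpha$ for large $u$, then (6) reads $\alpha(M-1)>M+1$. For $\alpha>1$, the least sufficient number of particles is therefore $\lfloor(\alpha+1)/(\alpha-1)\rfloor+1$. For $0\le\alpha\le1$, no finite number suffices. Each added particle strictly enlarges the class of predictors that a static design can use.

| $M$ | order of $\tau(\Gamma)$ | order of $\tau_\delta(\Gamma)$ | admissible $\alpha$ |
|---|---|---|---|
| 2 | $\Gamma$ | $\log^3\Gamma$ | $\alpha>3$ |
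| 3 | $\Gamma/\log\Gamma$ | $\log^2\Gamma$ | $\alpha>2$ |
| 4 | $\Gamma^{2/3}$ | $\log^{5/3}\Gamma$ | $\alpha>5/3$ |
| 5 | $\Gamma^{1/2}$ | $\log^{3/2}\Gamma$ | $\alpha>3/2$ |

The restriction to non-adaptive propagation cannot be dropped. Take $\triangle=0$, $M=2$ and $c_t(\mathbf x)=\|\mathbf x-\mathbf x_{t,o}\|$, so that $R_t$ is observed. Select the cheapest particle, and let each radius be $R_t/2$ with probability $\theta$ and $0$ otherwise. The one-step bounds of Appendix C give $R_{t+1}\le A+X_tR_t$, where $X_t$ is independent of $R_t$ and
$$\mathsf EX_t^2\le1-\tfrac7{16}4^{-n_x}\theta+\tfrac54\theta^2.$$
For small $\theta$, Minkowski's inequality yields $(\mathsf ER_t^2)^{1/2}\le CA$ for all $t$ and all $A$.

## 5. CONCLUSIONS

With a fixed population and non-adaptive propagation, a finite prediction error does not by itself ensure tracking on an infinite horizon. Under Assumption 3, we have found the order of the loss caused by an unknown prediction error. For static designs and regular $\triangle$, we have also found the exact population that an expanding predictor requires. Time-varying schedules do not improve the order of the mean square loss in Theorem 1. We have not determined how much they can improve Theorems 2 and 3.

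## A. PROOF OF PROPOSITION 1

We measure how much of the target's future path is covered by the cloud. Put $L=32M/\pi_*$ and
$$\phi(\mathbf x)=\Big(1-\frac{\|\mathbf x\|}{4u}\Big)_+,\quad h_t(s)=\max_k\phi(\mathbf x_t^{(k)}-s\mathbf e),\quad\omega(s)=\min\Big\{1,\Big(1-\frac s{Lu}\Big)_+\Big\}.$$
Each function $s\mapsto\phi(\mathbf x-s\mathbf e)$ is supported on an interval of length at most $8u$, so $\int h_t\le8Mu$. Hence
$$\Phi_t\triangleq\int_0^\infty\omega(s)h_t(tA+s)ds\in[0,8Mu].$$

Advancing the target with the cloud held fixed replaces $\Phi_t$ by
$$\int_0^\infty\omega(s-A)h_t(tA+s)ds-\int_0^Ah_t(tA+s)ds\le\Phi_t+\frac{8MA}L-\frac A2\,1\{R_t\le u\}.$$
This lowers the mean by at least $\pi_*A/4$.

Selection cannot increase $h_t$. Perturbing one particle by $\boldsymbol\xi$ raises $h_t$ by at most $\min(1,\|\boldsymbol\xi\|/(4u))$, on an interval of length at most $8u$. It therefore adds at most $8\min(\|\boldsymbol\xi\|,u)$ to the potential. It adds nothing unless the particle lands within $(L+4)u$ of $\mathbf x_{t+1,o}$. Summing over particles and times, and using the boundedness of $\Phi_t$, proves the claim. $\square$

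## B. PROOF OF PROPOSITION 2

**Part 1: balance at one scale.** Choose a sequence $T\to\infty$ that attains the upper limit in the hypothesis and along which all the limits
$$\pi_i=\lim\frac1T\sum_{t<T}\mathrm{Prob}\{2^i<R_t\le2^{i+1}\},\qquad i\ge0,$$
exist. Then $\sum_i\pi_i\le1$. For $j\ge0$, put $\gamma_j=\psi(2^j)/2^j$ and $V_j(r)=\min\{3,(r/2^j-1)_+\}$. We repeatedly use the volume bound
$$\mathrm{Prob}\{\|\mathbf z+S\mathbf Z\|\le v\mid S\}\le\min(1,v/S).\tag{8}$$

If $R_t\le2^j$, then $V_j(R_t)=0$. By (8), $V_j(R_{t+1})\ge1$ with conditional probability at least $(Q(2^{j+2})/2)^M$.

Now let $2^i<R_t\le2^{i+1}$ with $i\ge j$. Every predicted particle has norm at least $\bar R=R_t+\psi(R_t)$, and
$$V_j(\bar R)-V_j(R_t)\ge\gamma_j1\{i=j\}.$$
For a new particle $\mathbf x$ drawn with radius $S$, the loss $(V_j(\bar R)-V_j(\|\mathbf x\|))_+$ is at most $\min(3,S/2^j)$. It vanishes unless $\|\mathbf x\|<2^{j+2}$. By (8), its mean given $S$ is at most $12\chi(S/2^j)$.

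If $i\ge j+3$, a loss also requires $S>2^{i-1}$. In that case, and also whenever $i\le j+2$, we have $\chi(S/2^j)\le16\cdot2^{j-i}\chi(S/2^i)$. The total mean loss of the $M$ particles is thus at most $2^{j-i}w_i$.

Since $V_j$ is bounded, its mean increments average to zero. Dominated convergence gives
$$\pi_*\big(Q(2^{j+2})/2\big)^M+\gamma_j\pi_j\le G_j\triangleq\sum_{i\ge j}2^{j-i}w_i\pi_i\le192M.\tag{9}$$
The same argument shows that $G_j$ bounds the time average of $\mathsf E(V_j(R_t)-V_j(R_{t+1}))_+$.

**Part 2: summation over scales.** Since $w_i\le2^{|i-j|/2}w_j$, we have $\sum_jG_j/w_j\le4$. Define
$$\mathscr J_k=\{2^k,\dots,2^{k+1}-1\},\qquad\epsilon_k=\sum_{j\in\mathscr J_k}G_j/w_j,\qquad\underline G_k=\min_{j\in\mathscr J_k}G_j.$$
Then $\sum_k\epsilon_k\le4$, and the Cauchy–Schwarz inequality gives
$$\underline G_k\le4^{-k}\epsilon_kW_k.\tag{10}$$

The sum $\sum_{j\ge n}\chi(S/2^j)^{1/2}$ is always at most $C$, and it is at most $C2^{-n/4}$ when $S\le2^{n/2}$. Hence $W_k\le C$ and $W_{k+3}\le C\big(Q(2^{2^{k+2}})+2^{-2^{k+1}}\big)$. With (9), this yields
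$$W_{k+3}^M\le C\big(\underline G_k+2^{-2^{k+1}}\big).\tag{11}$$
Put $z_k=4^kW_k^{M-1}$. By (10), (11) and Young's inequality,
$$z_{k+3}\le C\epsilon_k^{1-1/M}z_k^{1/M}+C2^{-k}\le\tfrac12z_k+C(\epsilon_k+2^{-k}).$$
Summing over $k\le n$ and letting $n\to\infty$ gives $\sum_kz_k\le C$. $\square$

## C. PROOF OF PROPOSITION 3

**Part 1: a dominating chain.** Let $\varphi(u)=A+\triangle(u)$. Let $\mathbf z$ be the predicted position of the selected particle minus $\mathbf x_{t+1,o}$, so that $\|\mathbf z\|\le D_t+\varphi(D_t)$. Denote the new radii by $S_1,\dots,S_M$ and their minimum by $N$.

Both rules select a particle at least as close as the one with the smallest radius. Thus $D_{t+1}\le\|\mathbf z\|+N$. We next define an event $B$ on which a better bound holds.

For radial costs, $B$ is the event that $\mathbf Z_1$ lies within $1/4$ of $-\frac34\mathbf z/\|\mathbf z\|$, with any direction used if $\mathbf z=\mathbf 0$. On $B$,
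$$D_{t+1}\le\big|\|\mathbf z\|-\tfrac34S_1\big|+\tfrac14S_1\le\max(\|\mathbf z\|-S_1/2,\ S_1).$$

For pinched costs, the selected cost is at most $\kappa$ times the least cost, so $D_{t+1}\le\kappa^2R_{t+1}$. Here $B$ is the event that $\mathbf Z_1$ lies within $1/(16\kappa^2)$ of $-\mathbf z/S_1$ if $S_1\ge2\|\mathbf z\|$, and of $\mathbf 0$ otherwise. If $B$ occurs and $S_1\ge2\|\mathbf z\|$, then $D_{t+1}\le S_1/16$.

In both cases $B$ is independent of the past and of the radii. Its probability $\beta$ is $4^{-n_x}$ or $(16\kappa^2)^{-n_x}$, respectively. Set $\eta_0=\beta/256$.

Let $F_{t+1}(u)$ be the least applicable bound above, with $\|\mathbf z\|$ replaced by $u+\varphi(u)$ in the bounds and their conditions. The maps $F_t$ are i.i.d. and non-decreasing. The chain
$$Y_0=u_0,\qquad Y_{t+1}=\max\{u_0,F_{t+1}(Y_t)\}$$
therefore satisfies $D_t\le Y_t$. It starts at its least state, so its law is stochastically non-decreasing in $t$.

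**Part 2: drift.** Assume $\mathcal I<\infty$. Put $g=f/\mu$ and $V(u)=\int_{u_0}^ug$, with $V=0$ below $u_0$. Then $g\le16g(u)$ on $[u,4u]$, and $g\ge g(u)/4$ on $[u/2,u]$ when $u\ge2u_0$.

Let $Y_t=u$, and evaluate $\zeta$ at the radius $S_1$. By (4), $\varphi(u)\le u$. If $u\ge2u_0$, $B$ occurs and $\zeta(u)>0$, then $Y_{t+1}\le u+\varphi(u)-\zeta(u)/2$. In all cases $Y_{t+1}\le u+\varphi(u)+N\le3\max(u,N)$. Consequently,
$$V(Y_{t+1})-V(u)\le V(3N)+16g(u)\big(\varphi(u)+\min(N,u)\big)-\tfrac18g(u)\zeta(u)1_B1\{u\ge2u_0\}.$$
We have $\mathsf EV(3N)=\mathcal I$ and $\mathsf E\min(N,u)=\int_0^uQ^M$. By (4), the conditional mean increment is at most
$$\mathcal I+64\eta f(u_0)-\tfrac\beta{16}f(u)1\{u\ge2u_0\}.$$
Summing over time bounds the time averages of $\mathsf E[f(Y_t);Y_t\ge2u_0]$ by the right side of (5). This sequence is non-decreasing, so each of its terms obeys the same bound. $\square$

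## D. PROOF OF THEOREM 1

**Part 1: lower bounds.** Let $H(x)=1+\int_1^xv^{-2/(M-1)}dv$. Suppose that an open-loop design has $\mathcal E(0)\le\varepsilon$ and $\mathcal E(A)\le U$, where $\varepsilon,A>0$ and $U\ge\max(A,\varepsilon)$. We show that
$$A\le C\varepsilon H(U/\varepsilon).\tag{12}$$
Put
$$\bar Q_T(v)=\frac1T\sum_{t=1}^T\mathrm{Prob}\{\|\boldsymbol\xi_t\|>v\},\qquad m_T=\int_0^{2U}\bar Q_T,\qquad m=\liminf_Tm_T.$$
Proposition 1, with $u=2U$ and $\pi_*=3/4$, gives $A\le Cm$.

Now run the design in scenario (2) with $\psi=0$, and let $V(r)=\min(r,2U)^3$. Since $R_{t+1}\ge R_t-\max_k\|\boldsymbol\xi^{(k)}_{t+1}\|$, independence gives
$$\mathsf E\big(V(R_t)-V(R_{t+1})\big)_+\le3M\varepsilon^2\,\mathsf E\min(\|\boldsymbol\xi_{t+1}\|,2U).$$
For any $\mathbf z$, one of $\|\mathbf z\pm\boldsymbol\xi\|$ is at least $\|\boldsymbol\xi\|$. Symmetry and Chebyshev's inequality therefore give
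$$\mathsf E\big(V(R_{t+1})-V(R_t)\big)_+=\int_0^{2U}3v^2\,\mathrm{Prob}\{R_t\le v<R_{t+1}\}dv\ge c\int_{2\varepsilon}^{2U}v^2\,\mathrm{Prob}\{\|\boldsymbol\xi_{t+1}\|>v\}^Mdv.$$
Averaging over time and applying Jensen's inequality, we obtain
$$\int_{2\varepsilon}^{2U}v^2\bar Q_T(v)^Mdv\le C(\varepsilon^2m_T+U^3/T).$$
By Hölder's inequality,
$$m_T\le2\varepsilon+\Big(\int_{2\varepsilon}^{2U}v^2\bar Q_T^M\,dv\Big)^{1/M}\Big(\int_{2\varepsilon}^{2U}v^{-2/(M-1)}dv\Big)^{1-1/M}.$$
Hence $m\le2\varepsilon+Cm^{1/M}(\varepsilon H(U/\varepsilon))^{1-1/M}$, which proves (12).

If a design attains a ratio at most $\tau$, with $\tau\ge1$, take $\varepsilon=\tau$, $A=\Gamma$ and $U=\tau\Gamma$. Then $\tau\ge c\Gamma/H(\Gamma)$, which gives the three lower bounds. For $M=2$ we have $H\le2$, so (12) also rules out finiteness of $\mathcal E(A)$ for all $A$.

**Part 2: upper bound for $M\ge4$.** Let $J=\lceil\log_2\Gamma\rceil+1$, $0<\eta\le\eta_0$ and $0<p\le1/(J+2)$. Give $S=2^j$ probability $p\min(1,2^{J-j})$ for $j\ge0$, and put the remaining mass at $s_0=\eta p/16$.

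In both cost classes, $\mu(u)=p\min(u,2^J)/8$ is at most $\mathsf E\zeta(u)$ for $u\ge2$. For $u\ge1/2$ we have $Q(u)\le p\,q(u/2^J)$, where $q(x)=2+\log_2(1/x)$ for $x\le1$ and $q(x)=2/x$ for $x\ge1$. Moreover,
$$\int_0^uQ^M\le s_0+C(pJ)^M\min(u,2^J).$$
For $u\ge2$, this is at most $\eta\mu(u)/2$ once $p^{M-1}J^M\le c\eta$. Condition (4) then holds for
$$\frac{\eta p}8\le A\le\frac{\eta p\Gamma}8,\qquad u_0=\frac{16A}{\eta p}\in[2,2^J],\tag{13}$$
and
$$\mathcal I\le8p^{M-1}\int_{2^{-J}}^\infty\frac{f(2^Jx)\,q(x/3)^M}{\min(x,1)}dx.\tag{14}$$
So far only $M\ge2$ has been used.

For $M\ge4$ and large $\Gamma$, take $\eta=\eta_0$, $p=\Gamma^{-2/(M-1)}$ and $f(u)=u^2$. Then $\mathcal I\le Cp^{M-1}4^J\le C$. Proposition 3 gives $\mathcal E(A)\le Cu_0\le CA/p$ throughout (13).

**Part 3: the remaining cases.** Let the costs be radial. Choose $q_0=1$ and $q_j\in[0,1]$ for $j\ge1$. Give $S=2^j$ probability $\theta q_j2^{-j}$, and put the remaining mass at $\theta^2$, where $\theta=\eta_0/18$. Take $\mu(u)=\theta\sum_{2^j\le u/2}q_j$.

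Since $Q(u)\le2\theta\min(1,1/u)$ for $u\ge\theta^2$, we have $\int_0^\infty Q^M\le9\theta^2$. Thus (4) holds with $\eta=\eta_0$ whenever $u_0\ge2$ and $A\le\eta_0\mu(u_0)/2$. With $f(u)=u^2$,
$$\mathcal I\le C\sum_{j\ge0}\frac{2^{(3-M)j}\,\bar q_j^M}{q_0+\dots+q_j},\qquad\bar q_j=\sum_{i\ge j}2^{j-i}q_i.$$

- For $M=2$, take $q_j=0$ for $j\ge1$. Then $\mathcal E(A)\le C$ for $A\le c$, and rescaling gives $\tau(\Gamma)\le C\Gamma$.
- For $M=3$, take $q_j=j/J$ for $1\le j\le J$, and $q_j=0$ beyond. Then $\mathcal I\le C(1+\sum_{j\le J}j/J^2)\le C$. The choice $u_0=2$ gives $\mathcal E(A)\le C$ for $A\le c$. The choice $u_0=2^{\lceil J/2\rceil+1}$ gives $\mathcal E(A)\le C\sqrt\Gamma$ for $A\le cJ$. Hence $\mathcal E(A)/A\le C\Gamma/J$ on $[cJ/\Gamma,cJ]$.
- For $M\ge3$, take $q_j=1/(j+1)$. Then $\mathcal I<\infty$ and $\mu(u)\to\infty$, so $\mathcal E(A)<\infty$ for every $A$. $\square$

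## E. PROOF OF THEOREM 2

For the upper bound, use the design of Appendix D, Part 2, with $p=\theta J^{-(M+1)/(M-1)}$ and $f=1$. For fixed $\eta,\theta$, its requirements hold when $\Gamma$ is large. By (5) and (14),
$$\mathrm{Prob}\{D_t\ge2u_0\}\le C\eta+Cp^{M-1}J^{M+1}=C\eta+C\theta^{M-1}.$$
This is at most $\delta$ for small $\eta,\theta$. By (13), $\tau_\delta(\Gamma)\le C/p$.

For the lower bound, suppose that a static design attains a ratio at most $\tau$, with $\tau\ge1$. Rescale the range of $A$ to $[1/\tau,\Gamma/\tau]$. Proposition 2, with $\psi=0$ and $\pi_*=1-\delta$, gives $W_k\le C4^{-k/(M-1)}$.

For $1\le2^j\le\Gamma$, apply Proposition 1 with $u=2^j$ and $A=2^j/\tau$. By (8),
$$1/\tau\le C\,\mathsf E\chi(S/2^j)\le Cw_j.$$
Choose $k$ with $2^{k+1}\le\log_2\Gamma<2^{k+2}$ and sum over $j\in\mathscr J_k$. This gives $2^k/\tau\le C4^{-k/(M-1)}$, so $\tau\ge c(\log\Gamma)^{(M+1)/(M-1)}$. $\square$

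## F. PROOF OF THEOREM 3

Constants may now depend on $\triangle$. In Parts 2 and 3 they may also depend on the design.

The sequence $d_j=\triangle(2^j)/2^j$ is non-increasing. For $j\ge1$, regularity gives $d_{2j}\ge cd_j$ and $d_j\ge cj^{-K}$. Put $\Lambda_k=2^kd_{2^k}$. Substituting $u=2^y$ and splitting the range of $y$ dyadically shows that (6) is equivalent to
$$\sum_k4^k\Lambda_k^{M-1}<\infty.\tag{15}$$

**Part 1: sufficiency.** Put $P_k=\sup_{i\ge k}2^{(i-k)/(M-1)}\Lambda_i$. Then
$$2^{1/(M-1)}P_{k+1}\le P_k\le CP_{k+1},\qquad\sum_k4^kP_k^{M-1}\le2\sum_k4^k\Lambda_k^{M-1}<\infty.$$
For $j\in\mathscr J_k$ and $k\ge k_1$, give $S=2^j$ probability $p_j=L2^{-k}P_k\ge Ld_j$. Here $L$ is fixed below, and $k_1$ is then chosen to make the total mass at most one. Put the remaining mass at $S=1$.

For large $j$, the sequence $p_j$ is non-increasing and $p_{2j}\ge cp_j$. It follows that $\inf_{i\ge j}2^ip_i\ge c2^jp_j$. In either cost class, $\mu(u)=\inf_{v\ge u}\mathsf E\zeta(v)$ therefore satisfies
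$$\mu(u)\ge c2^jp_j\qquad\text{for }2^{j+1}\le u<2^{j+2}\text{ and large }j,$$
with $c$ independent of $L$. In particular, $\mu(u)\to\infty$. On the same interval $\triangle(u)\le4\cdot2^jd_j$, so a large $L$ ensures $\triangle\le\eta_0\mu/2$ eventually. Furthermore,
$$\int^\infty\frac{Q(u/3)^M}{\mu(u)}du\le C\sum_{j\ge2^{k_1}}\frac{(\sum_{i\ge j}p_i)^M}{p_j}\le C\sum_k4^kP_k^{M-1}<\infty.$$
Kronecker's lemma now gives $\int_0^uQ^M=o(\mu(u))$. For every $A$, condition (4) thus holds with $\eta=\eta_0$ and some $u_0$.

Choose $u_1,u_2,\dots$ with $u_{n+1}\ge2u_n$, such that the tail of the last displayed integral beyond $u_n$ is at most $2^{-n}$. The function $f(u)=1+\#\{n\ge1:u_n\le u\}$ is unbounded, is admissible in Proposition 3 and has $\mathcal I<\infty$. By (5) and Markov's inequality, $\mathcal E_\delta(A,\triangle)<\infty$ for every $\delta$.

**Part 2: the hard scenario and a first estimate.** Use scenario (2) with $\psi=\triangle/\max(3,\triangle(1))$. To check Assumption 2, let $r=\|\mathbf x\|\ge r'=\|\mathbf x'\|>0$ and $u=\|\mathbf x-\mathbf x'\|$. Then $\|\mathbf x/r-\mathbf x'/r'\|\le2\min(1,u/r)$, and concavity gives
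$$\|a_t(\mathbf x)-a_t(\mathbf x')\|\le u+\psi(r)-\psi(r')+2\psi(r)\min(1,u/r)\le u+3\psi(u).$$
The case $\mathbf x'=\mathbf 0$ is immediate. The scenario therefore lies in $\mathscr S(0,\triangle)$.

Suppose that (7) fails for some static design and some $u$. We shall deduce (15). Increase $u$ to a power of two that is at least one, and rescale it to $1$. Appendix B then applies, with $\gamma_j\asymp d_j$ and $\gamma_j\le1$. Since $G_j=w_j\pi_j+G_{j+1}/2$ and $\gamma_j\pi_j\le G_j$,
$$w_j\le\gamma_j/4\quad\Longrightarrow\quad G_{j+1}\ge\tfrac32G_j.\tag{16}$$

We first bound $G_n$ crudely from below. Fix $s\in(0,1]$ with $Q(2s)>0$. By (8), $R_{t+1}>s$ with conditional probability at least $c$, whatever the past. Also, one of $\|\mathbf z\pm\boldsymbol\xi\|$ is at least $\|\mathbf z\|$. Hence $R_{t+1}\ge R_t+\psi(R_t)$ with conditional probability at least $2^{-M}$.

For $r\le2^{n+1}$, we have $\psi(r)\ge\gamma_{n+1}r$. So there is an integer $N\le Cn^{K+1}$ such that $R_{t+N}>2^{n+1}$ with conditional probability at least $c2^{-MN}$. If also $R_t\le1$, then $V_n$ rises by at least $1$ during these $N$ steps. The mean rises and mean falls of $V_n$ have the same time average, and $G_n$ bounds the latter. Therefore
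$$G_n\ge c\pi_*2^{-MN}/N\ge\exp(-Cn^{K+1}).$$

Take $n=2^k$ and $n'=n^{K+2}$. If $W_k\le\gamma_{n'}/4$, then (16) gives $G_{n'}\ge(3/2)^{n'-n}G_n$. For large $k$ this contradicts $G_{n'}\le192M$. Thus
$$W_k\ge2^{-Ck}\quad\text{for all large }k.\tag{17}$$

**Part 3: convergence of the series.** Let $k$ be large, and put
$$\bar\gamma_k=\gamma_{2^{k+1}},\qquad r_k=\frac{W_k}{2^k\bar\gamma_k},\qquad b_k=4^k(2^k\bar\gamma_k)^{M-1}.$$
Then $b_k\asymp4^k\Lambda_k^{M-1}$ and $b_{k+1}\asymp b_k$. By (17), $r_k\ge2^{-Ck}$. Proposition 2 says that $\sum_kb_kr_k^{M-1}<\infty$, so it remains to control the terms with small $r_k$. We claim that
$$\underline G_k\le C\epsilon_k2^{-k}\bar\gamma_k\,r_k^{2M}.\tag{18}$$

If $r_k>1/8$, this follows from (10). Otherwise, let $\ell$ be the largest power of two not exceeding $\min(2^k,1/(8r_k))$. Split $\mathscr J_k$ into $2^k/\ell$ runs of $\ell$ consecutive indices.

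At most $4r_k2^k\le2^k/(2\ell)$ indices of $\mathscr J_k$ have $w_j>\bar\gamma_k/4$. At least half of the runs therefore contain no such index. At the last index $j$ of each of these runs, (16) gives
$$G_j/w_j\ge4(3/2)^{\ell-1}\underline G_k/\bar\gamma_k.$$
Summing over these runs yields $\underline G_k\le C\epsilon_k2^{-k}\bar\gamma_k\,\ell(2/3)^\ell$. Either $\ell>1/(16r_k)$, or $\ell=2^k$ and $r_k\ge\ell^{-C}$. In both cases $\ell(2/3)^\ell\le Cr_k^{2M}$, which proves (18).

By (17), the last term of (11) can be absorbed into its left side. Combining (11) and (18) then gives
$$b_kr_{k+3}^M\le C\epsilon_kr_k^{2M}.$$
Thus $v_k=b_kr_k^{-M}$ satisfies $v_k^2\le C\epsilon_kv_{k+3}$. For every $\theta>0$, it follows that
$$v_k\le C\epsilon_k/\theta+\theta v_{k+3}.$$
Since $v_k\le2^{Ck}$, we can choose $\theta<1$ so that $\theta^iv_{k+3i}\to0$ as $i\to\infty$. Iteration gives $v_k\le C\sum_{i\ge0}\theta^i\epsilon_{k+3i}$, and hence $\sum_kv_k<\infty$.

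Finally, $b_k\le\max(v_k,\ b_kr_k^{M-1})$. Therefore $\sum_kb_k<\infty$, which is (15). $\square$
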